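# One-sided projected subgradient-proximal algorithms for split equilibrium and fixed point problems: closed unbounded operators, and when the adjoint can be avoided

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable fixed point set-constrained split equilibrium problems in real Hilbert spaces. The mappings are nonexpansive, one bifunction is monotone, the other is pseudomonotone and paramonotone, and the usual convexity, semicontinuity and bounded subgradient assumptions hold. Gebrie and Wangkeeree proposed a method for this problem that does not need the norm of the coupling operator $A$. It still requires $A$ to be bounded, and it evaluates both $A$ and $A^*$. We show that less is enough. If $A$ is closed and densely defined, possibly unbounded, and the target space is separable, an anchored algorithm converges strongly using only the values of $A^*$ on a given sequence that spans a core. If $A$ is bounded and a $\sigma$-compact set containing a solution is known, a second algorithm converges strongly using only values of $A$. This last condition is exact. For a separable source space, an infinite-dimensional target space and a Borel set $M$, a deterministic method that uses only values of $A$ can converge to a solution, even weakly, on all problems with a solution in $M$ if and only if $M$ lies in a $\sigma$-compact set.

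**Keywords:** split equilibrium problem; nonexpansive mapping; diagonal subgradient method; unbounded operator; adjoint-free method; strong convergence

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] couples two convex constraints through a linear operator. Censor and Segal [2] took the constraints to be fixed point sets, and Kazmi and Rizvi [3] considered solution sets of equilibrium problems. We study the model of Dinh, Son and Anh [4], which combines the two.

Let $C$ and $D$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. Let $T:C\to C$ and $V:D\to D$ be nonexpansive, let $f:C\times C\to\mathbb R$ and $g:D\times D\to\mathbb R$ be bifunctions, and let $A:\operatorname{dom}A\subset H_1\to H_2$ be linear. Write
$$\operatorname{SEP}(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},$$
$$S_1=\operatorname{Fix}T\cap\operatorname{SEP}(f,C),\qquad S_2=\operatorname{Fix}V\cap\operatorname{SEP}(g,D).$$
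The fixed point set-constrained split equilibrium problem is
$$\text{find } x^*\in S_1\cap\operatorname{dom}A\ \text{ such that }\ Ax^*\in S_2. \tag{1}$$
Its solution set is denoted by $S$.

Extragradient and linesearch methods for (1) were given in [4, 5]. Gebrie and Wangkeeree [6] replaced their convex subproblems by one diagonal subgradient step, of the kind used by Santos and Scheimberg [7]. Their Theorem 3.4 asserts strong convergence with step sizes that depend on $\|A\|$, and their Theorem 3.9 asserts it without knowledge of $\|A\|$. Later work on this and related split problems added further adaptive rules and inertial terms [8–10]. All methods for (1) that we know assume that $A$ is bounded and apply both $A$ and $A^*$. This excludes differential operators, as well as operators given by a simulation for which no adjoint is available.

We keep the assumptions of [6] on $f,g,T,V$, in a slightly weaker form, and determine how much of this information about $A$ can be dropped.

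1. **Boundedness and evaluations of $A$ can both be dropped** (Theorem 3.3). Let $A$ be closed and densely defined, let $H_2$ be separable, and let $S\ne\emptyset$. We obtain $x^k\to p\in S$ and $u^k\to Ap$ with one value of $A^*$ per iteration, taken on a given sequence that spans a core of $A^*$. The operator $A$ is never applied, and no linear system is solved.
2. **The adjoint can be dropped under a qualitative assumption** (Theorem 3.5). If $A$ is bounded and some solution lies in a known $\sigma$-compact set, the same conclusion is reached from values of $A$ alone.
3. **That assumption is necessary** (Theorem 3.8). For separable $H_1$ and infinite-dimensional $H_2$, no other Borel set can replace the subsets of $\sigma$-compact sets. This holds for all deterministic methods, even if only weak convergence is required.

Our algorithms contain an anchoring step that is absent from [6]. Some change is needed, because the strong convergence asserted in [6] fails in infinite dimensions (Remark 3.1).

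Several ingredients are known. Anchoring is due to Halpern [11], and Maingé [12] combined it with projected subgradient steps. Projection onto one linear equation at a time is Kaczmarz's method; see [13] for Hilbert spaces, and [14] for strongly convergent methods that visit countably many constraints. Cuts in a product space were used in [15] to avoid operator norms.

For linear equations, an asymmetry between $A$ and $A^*$ is classical. The dual least-squares method always converges for exact data [16, Section 3.3], whereas least-squares projection may diverge [17]. Adjoint-free methods have been studied for finite-dimensional least squares [18], and for operator approximation under smoothness assumptions [19]. Our second algorithm uses prior compactness in a similar spirit. Oscillation arguments against algorithms that read matrix entries appear in [20]. The argument for Theorem 3.8 is of that type, but it allows exact values of $A$ at arbitrary, adaptively chosen vectors. To our knowledge, the three results above are new.

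Section 2 lists the assumptions and tools. Section 3 contains the algorithms and the three theorems. Section 4 gives applications.

## 2 Preliminary

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_\Delta$ for the metric projection onto a closed convex set $\Delta$, and $B(z,\eta)$ for a closed ball. A set is *$\sigma$-compact* if it is a countable union of norm compact sets. For $\epsilon\ge0$ and $x\in C$, put
$$\partial_\epsilon f(x,\cdot)(x)=\{w\in H_1: f(x,y)-f(x,x)+\epsilon\ge\langle w,y-x\rangle\ \ \forall y\in C\}.$$
We use the identity
$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2. \tag{2}$$

**Lemma 2.1** ([21, Chapter 4]). *Let $U$ be a nonexpansive self-map of a closed convex subset of a Hilbert space. Then $\operatorname{Fix}U$ is closed and convex. If $x^k\rightharpoonup x$ and $Ux^k-x^k\to0$, then $Ux=x$.*

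**Lemma 2.2** ([22, Lemma 2.5]). *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\lambda_k)a_k+\lambda_k\sigma_k+\xi_k$, where $\lambda_k\in[0,1]$, $\sum\lambda_k=\infty$, $\limsup\sigma_k\le0$, $\xi_k\ge0$ and $\sum\xi_k<\infty$. Then $a_k\to0$.*

**Lemma 2.3** (Kechris, Saint Raymond; [23, Corollary 21.23]). *Let $M$ be a Borel, or more generally analytic, subset of a complete separable metric space $X$. If $M$ is not contained in a $\sigma$-compact set, then it contains a set that is closed in $X$ and homeomorphic to $\mathbb N^{\mathbb N}$.*

**Definition 2.1.** Let $A$ be closed and densely defined. A sequence $\{h_i\}_{i\ge0}\subset\operatorname{dom}A^*$ is a *test family* if its span is a core of $A^*$, that is, if the span is dense in $\operatorname{dom}A^*$ for the graph norm.

If $A$ is bounded, every sequence with dense span in $H_2$ is a test family.

**Lemma 2.4.** *Let $A$ be closed and densely defined, and let $H_2$ be separable. Then a test family exists, and every test family satisfies*
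$$\operatorname{graph}A=\{(-A^*h_i,h_i):i\ge0\}^\perp .$$

*Proof.* By the definition of the adjoint, $N:=(\operatorname{graph}A)^\perp=\{(-A^*h,h):h\in\operatorname{dom}A^*\}$. Since the graph is closed, it equals $N^\perp$, and the formula follows. An element $(-A^*h,h)$ orthogonal to $P_N(0,v)$ for all $v\in H_2$ has $h=0$. Hence $P_N(\{0\}\times H_2)$ is dense in $N$. Thus $N$ is separable, and a test family exists. □

The bifunctions are subject to the following assumptions.

**Condition A**

- (A1) $g(u,u)=0$ for $u\in D$.
- (A2) $g(u,v)+g(v,u)\le0$ for $u,v\in D$.
- (A3) $\limsup_{t\downarrow0}g(tw+(1-t)u,v)\le g(u,v)$ for $u,v,w\in D$.
- (A4) Each $g(u,\cdot)$ is convex and lower semicontinuous.

**Condition B**

- (B1) $f(x,x)=0$ for $x\in C$.
- (B2) $f(y,x)\le0$ for $x\in\operatorname{SEP}(f,C)$ and $y\in C$.
- (B3) If $x\in\operatorname{SEP}(f,C)$, $y\in C$ and $f(y,x)=0$, then $y\in\operatorname{SEP}(f,C)$.
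- (B4) Each $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$.
- (B5) Each $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$.
- (B6) The selected subgradients $w^k\in\partial_{\epsilon_k}f(x^k,\cdot)(x^k)$ are bounded whenever $\{x^k\}$ is bounded.

These are the conditions of [6], with two differences. In (B4) we do not ask for joint weak continuity. In (B6) we only ask for the consequence that the corresponding condition of [6] has when $\epsilon_k\to0$.

**Lemma 2.5** ([24, Lemma 2.12]). *Under Condition A, for $r>0$ and $v\in H_2$ there is exactly one $u=T_r^g(v)\in D$ such that*
$$g(u,w)+\tfrac1r\langle w-u,u-v\rangle\ge0\qquad\forall w\in D.$$
*The mapping $T^g_r$ is firmly nonexpansive, and $\operatorname{Fix}T^g_r=\operatorname{SEP}(g,D)$.*

We also need the standard Minty description of the solution sets.

**Lemma 2.6.** *Under Conditions A and B, $\operatorname{SEP}(f,C)=\{x\in C:f(y,x)\le0\ \forall y\in C\}$, and likewise for $g$ and $D$. Consequently $S_1$ and $S_2$ are closed and convex.*

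*Proof.* One inclusion is (B2). Conversely, suppose that $f(\cdot,x)\le0$ on $C$. For $y\in C$ and $t\in(0,1)$, put $x_t=ty+(1-t)x$. Then
$$0=f(x_t,x_t)\le tf(x_t,y)+(1-t)f(x_t,x)\le tf(x_t,y),$$
and (B4) gives $f(x,y)\ge0$. For $g$, use (A2) and (A3) in place of (B2) and (B4). The last assertion follows from (B5), (A4) and Lemma 2.1. □

## 3 Main result

We first analyze one scheme in which $A$ enters only through a hyperplane. Two choices of that hyperplane then give the two one-sided algorithms.

### 3.1 Anchored projected subgradient-proximal algorithm

Let $H_3$ be an auxiliary Hilbert space, possibly $\{0\}$. Put $\mathbf H=H_1\times H_2\times H_3$ and $\mathbf C=C\times H_2\times H_3$. The iterate is $\mathbf z^k=(x^k,v^k,\zeta^k)$. The free variable $v^k$ takes the place of $Ax^k$, which may be undefined.

**Algorithm 3.1**

**Initialization.** Choose $\mathbf z^0\in\mathbf C$, constants $\rho,r>0$ and $\delta\in(0,\frac12]$, and parameters such that
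$$\rho_k\ge\rho,\quad r_k\ge r,\quad \beta_k>0,\quad \epsilon_k\ge0,\quad \delta\le\delta_k\le1-\delta,\quad 0<\lambda_k\le\tfrac13,$$
$$\sum\beta_k^2<\infty,\qquad \sum\frac{\beta_k\epsilon_k}{\rho_k}<\infty,\qquad \sum\lambda_k=\infty,\qquad \frac{\lambda_k\rho_k}{\beta_k}\to0 .$$

**Step 1.** Select $w^k\in\partial_{\epsilon_k}f(x^k,\cdot)(x^k)$.

**Step 2.** Put $\alpha_k=\beta_k/\max\{\rho_k,\|w^k\|\}$ and $y^k=P_C(x^k-\alpha_kw^k)$.

**Step 3.** Put $t^k=\delta_kx^k+(1-\delta_k)Ty^k$.

**Step 4.** Put $u^k=T^g_{r_k}(v^k)$, $\hat v^k=\frac12(v^k+Vu^k)$ and $\mathbf t^k=(t^k,\hat v^k,\zeta^k)$.

**Step 5.** Choose $\mathbf n^k\in\mathbf H$ and project $\mathbf t^k$ onto $G_k=\{\mathbf n^k\}^\perp$:
$$\mathbf s^k=\mathbf t^k-\frac{\langle\mathbf t^k,\mathbf n^k\rangle}{\|\mathbf n^k\|^2}\,\mathbf n^k\qquad(\mathbf s^k=\mathbf t^k\text{ if }\mathbf n^k=0).$$

**Step 6.** Put $\mathbf z^{k+1}=P_{\mathbf C}\big(\lambda_k\mathbf z^0+(1-\lambda_k)\mathbf s^k\big)$, increase $k$ by one and return to Step 1.

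One admissible choice is $\rho_k=r_k=1$, $\epsilon_k=0$, $\delta_k=\frac12$, $\beta_k=(k+1)^{-3/4}$ and $\lambda_k=1/(k+3)$. For every admissible choice, $\beta_k\to0$ and $\lambda_k\to0$.

**Remark 3.1.** The proofs of [6, Theorems 3.4 and 3.9] infer $x^k\to p$ from two facts: $p$ is a weak cluster point, and $\|x^k-p\|$ converges. But the limit of $\|x^k-p\|$ may be positive. Genel and Lindenstrauss [25] constructed a bounded closed convex set $K\subset\ell^2$, a nonexpansive $T_0:K\to K$ and $x^0\in K$ for which $x^{k+1}=\frac12(x^k+T_0x^k)$ does not converge in norm. Both algorithms of [6] generate this sequence when $C=D=\ell^2$, $f=g=0$, $A=V=I$, $T=T_0P_K$ and $\delta_k=\frac12$. Here $S=\operatorname{Fix}T_0\neq\emptyset$, so those theorems fail as stated. This is why Step 6 has an anchor.

The hyperplanes will be related to a closed linear subspace $G\subset\mathbf H$ as follows.

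**Condition C**

- (C1) Every $(x,v,\zeta)\in G$ satisfies $x\in\operatorname{dom}A$ and $v=Ax$, and $\Omega:=G\cap(S_1\times S_2\times H_3)$ is nonempty.
- (C2) $\sum_k\operatorname{dist}(\mathbf z,G_k)^2<\infty$ for every $\mathbf z\in G$.
- (C3) Suppose that $k_j\to\infty$ and that, for each fixed $l\ge0$, we have $\mathbf t^{k_j-l}\rightharpoonup\bar{\mathbf z}$ and $\mathbf t^{k_j-l}-\mathbf s^{k_j-l}\to0$. Then $\bar{\mathbf z}\in G$.

By Lemma 2.6, $\Omega$ is closed and convex.

**Lemma 3.1.** *Assume Conditions A, B and C, and let $\mathbf z^*=(p,Ap,\zeta^*)\in\Omega$. Then*
$$\|\mathbf s^k-\mathbf z^*\|^2\le\|\mathbf z^k-\mathbf z^*\|^2-\tfrac\delta2(K_k+\alpha_kF_k)+\xi_k, \tag{3}$$
*where $F_k=-f(x^k,p)\ge0$,*
$$K_k=\|Ty^k-x^k\|^2+\|u^k-v^k\|^2+\|Vu^k-v^k\|^2+\|\mathbf t^k-\mathbf s^k\|^2,$$
*and the sequence $\xi_k=2\beta_k\epsilon_k/\rho_k+\beta_k^2+2\operatorname{dist}(\mathbf z^*,G_k)^2$ is summable.*

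*Proof.* We have $\alpha_k\le\beta_k/\rho_k$, $\alpha_k\|w^k\|\le\beta_k$ and $\langle w^k,p-x^k\rangle\le-F_k+\epsilon_k$. Hence
$$\|y^k-p\|^2\le\|x^k-\alpha_kw^k-p\|^2\le\|x^k-p\|^2-2\alpha_kF_k+2\frac{\beta_k\epsilon_k}{\rho_k}+\beta_k^2 .$$
By (B2), $F_k\ge0$. Using (2), $\|Ty^k-p\|\le\|y^k-p\|$ and $\delta_k(1-\delta_k)\ge\delta/2$, we get
$$\|t^k-p\|^2\le\|x^k-p\|^2-2\delta\alpha_kF_k-\tfrac\delta2\|Ty^k-x^k\|^2+2\frac{\beta_k\epsilon_k}{\rho_k}+\beta_k^2 . \tag{4}$$

Since $Ap\in S_2$, Lemma 2.5 gives
$$\|Vu^k-Ap\|^2\le\|u^k-Ap\|^2\le\|v^k-Ap\|^2-\|u^k-v^k\|^2 .$$
By (2), it follows that
$$\|\hat v^k-Ap\|^2\le\|v^k-Ap\|^2-\tfrac12\|u^k-v^k\|^2-\tfrac14\|Vu^k-v^k\|^2 . \tag{5}$$

Let $P$ be the orthogonal projection onto $G_k^\perp$. The two terms in $\mathbf s^k-\mathbf z^*=(I-P)(\mathbf t^k-\mathbf z^*)-P\mathbf z^*$ are orthogonal. Since $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$,
$$\begin{aligned}\|\mathbf s^k-\mathbf z^*\|^2&=\|\mathbf t^k-\mathbf z^*\|^2-\|P\mathbf t^k-P\mathbf z^*\|^2+\|P\mathbf z^*\|^2\\&\le\|\mathbf t^k-\mathbf z^*\|^2-\tfrac12\|\mathbf t^k-\mathbf s^k\|^2+2\operatorname{dist}(\mathbf z^*,G_k)^2 .\end{aligned} \tag{6}$$
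Combining (4)–(6) and using $\delta/2\le1/4$ proves (3). Summability of $\xi_k$ follows from (C2) and the choice of parameters. □

**Lemma 3.2.** *Assume Conditions A, B and C, and let $\mathbf z^*=(p,Ap,\zeta^*)=P_\Omega\mathbf z^0$. Then $\mathbf z^k\to\mathbf z^*$. Moreover, $x^k,y^k,t^k\to p\in S$ and $u^k,v^k\to Ap$.*

*Proof.* Put $a_k=\|\mathbf z^k-\mathbf z^*\|^2$. Convexity and (3) give $a_{k+1}\le\lambda_ka_0+(1-\lambda_k)a_k+\xi_k$, so $a_k\le a_0+\sum_i\xi_i$. Thus $\{\mathbf z^k\}$ and $\{\mathbf s^k\}$ are bounded. By (B6), so is $\{w^k\}$. Therefore
$$\alpha_k\ge\frac{\rho}{\max\{\rho,\sup_i\|w^i\|\}}\cdot\frac{\beta_k}{\rho_k},\qquad\text{and hence}\qquad\frac{\lambda_k}{\alpha_k}\to0. \tag{7}$$

Put $c=\delta/3$ and define the bounded sequence
$$\theta_k=\lambda_ka_0+2(1-\lambda_k)\langle\mathbf z^0-\mathbf z^*,\mathbf s^k-\mathbf z^*\rangle .$$
Step 6 gives $a_{k+1}\le(1-\lambda_k)\|\mathbf s^k-\mathbf z^*\|^2+\lambda_k\theta_k$. By (3) and $\lambda_k\le\frac13$,
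$$a_{k+1}\le(1-\lambda_k)a_k+\lambda_k\theta_k-cK_k-c\alpha_kF_k+\xi_k. \tag{8}$$

One iteration tests only one hyperplane, so we must also control earlier residuals. Set $W_0=0$ and
$$W_{k+1}=\tfrac12(W_k+K_k)=\sum_{l=0}^k2^{-l-1}K_{k-l},\qquad \tilde a_k=a_k+\tfrac{3c}2W_k .$$
Substitute $K_k=2W_{k+1}-W_k$ in (8) and use $c\le(1-\lambda_k)\frac{3c}2$. This gives
$$\tilde a_{k+1}\le(1-\lambda_k)\tilde a_k+\lambda_k\sigma_k+\xi_k,\qquad \sigma_k:=\theta_k-\frac c{\lambda_k}\Big(\tfrac12W_{k+1}+\alpha_kF_k\Big).$$
By Lemma 2.2, it suffices to prove that $\limsup\sigma_k\le0$.

Suppose instead that $\sigma_{k_j}\ge\eta>0$ along a subsequence. We may assume that $\mathbf z^{k_j}\rightharpoonup\bar{\mathbf z}=(\bar x,\bar v,\bar\zeta)\in\mathbf C$. Since $\theta_k$ is bounded, $\frac12W_{k_j+1}+\alpha_{k_j}F_{k_j}=O(\lambda_{k_j})$. Together with (7), this yields
$$F_{k_j}\to0,\qquad K_{k_j-l}\to0\quad\text{for every }l\ge0. \tag{9}$$
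We show that $\bar{\mathbf z}\in\Omega$.

*Membership in $G$.* Both $\|\mathbf t^k-\mathbf z^k\|$ and $\|\mathbf s^k-\mathbf t^k\|$ are at most $\sqrt{K_k}$. Since $\mathbf z^k\in\mathbf C$, we also have
$$\|\mathbf z^{k+1}-\mathbf z^k\|\le\lambda_k\|\mathbf z^0-\mathbf z^k\|+2\sqrt{K_k}.$$
By (9), $\mathbf t^{k_j-l}\rightharpoonup\bar{\mathbf z}$ and $\mathbf t^{k_j-l}-\mathbf s^{k_j-l}\to0$ for every $l$. Hence $\bar{\mathbf z}\in G$ by (C3).

*Membership in $S_1$.* By (B4) and (9), $f(\bar x,p)\ge0$. Then (B2) gives $f(\bar x,p)=0$, and (B3) gives $\bar x\in\operatorname{SEP}(f,C)$. Moreover,
$$\|Tx^k-x^k\|\le\|x^k-y^k\|+\|Ty^k-x^k\|\le\beta_k+\sqrt{K_k},$$
so $\bar x\in\operatorname{Fix}T$ by Lemma 2.1.

*Membership in $S_2$.* By (9), $u^{k_j}\rightharpoonup\bar v$ and $Vu^{k_j}-u^{k_j}\to0$. Hence $\bar v\in D$ and $V\bar v=\bar v$. For $w\in D$, (A2) and the definition of $u^k$ give
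$$g(w,u^{k_j})\le\frac1{r_{k_j}}\langle w-u^{k_j},u^{k_j}-v^{k_j}\rangle\to0 .$$
By (A4), $g(w,\bar v)\le0$. Lemma 2.6 gives $\bar v\in\operatorname{SEP}(g,D)$.

Thus $\bar{\mathbf z}\in\Omega$. Since $\mathbf z^*=P_\Omega\mathbf z^0$,
$$\eta\le\sigma_{k_j}\le\theta_{k_j}\to2\langle\mathbf z^0-\mathbf z^*,\bar{\mathbf z}-\mathbf z^*\rangle\le0,$$
which is a contradiction. Therefore $\mathbf z^k\to\mathbf z^*$. The other limits follow from $\|y^k-x^k\|\le\beta_k$, $\|Ty^k-p\|\le\|y^k-p\|$ and $\|u^k-Ap\|\le\|v^k-Ap\|$. □

### 3.2 An algorithm that uses only the adjoint

**Algorithm 3.2.** Let $\{h_i\}$ be a test family, and let $i(k)$ be the largest integer $i$ such that $2^i$ divides $k+1$. Run Algorithm 3.1 with $H_3=\{0\}$ and
$$\mathbf n^k=\big(-A^*h_{i(k)},\,h_{i(k)}\big).$$

**Theorem 3.3.** *Let $H_2$ be separable, and let $A$ be closed and densely defined. Assume Conditions A and B and $S\ne\emptyset$. Then the sequences of Algorithm 3.2 satisfy*
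$$x^k,\,y^k,\,t^k\to p\in S,\qquad u^k,\,v^k\to Ap\in S_2,$$
*where $p$ is the unique minimizer of $\|x-x^0\|^2+\|Ax-v^0\|^2$ over $x\in S$. If $A$ is bounded, then also $p=\lim P_S(x^k)$.*

*Proof.* Take $G=\operatorname{graph}A$. This is a closed subspace, and (C1) holds with $\Omega=\{(x,Ax):x\in S\}$. By Lemma 2.4, $G\subset G_k$ for every $k$, which gives (C2).

Let $k_j$ and $\bar{\mathbf z}$ be as in (C3), and fix $i$. Every block of $2^{i+1}$ consecutive indices contains a $k$ with $i(k)=i$. So there is an $l<2^{i+1}$ such that $i(k_j-l)=i$ for infinitely many $j$. For these $j$, the vector $\mathbf s^{k_j-l}$ is orthogonal to $(-A^*h_i,h_i)$. The same is therefore true of the weak limit $\bar{\mathbf z}$. As $i$ is arbitrary, Lemma 2.4 gives $\bar{\mathbf z}\in G$.

Lemma 3.2 now applies. If $A$ is bounded, then $S$ is closed and convex, and $P_S(x^k)\to P_S(p)=p$. □

**Remark 3.2.** The iterates need not belong to $\operatorname{dom}A$. One could make $A$ bounded by giving its domain the graph norm, but this does not reduce the problem to the setting of [6]. The mapping $T$ need not preserve that domain or be nonexpansive in the new norm, and the new adjoint involves $(I+A^*A)^{-1}$.

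**Remark 3.3.** Separability of $H_2$ cannot be omitted for deterministic methods that see only values of $A^*$. Let $C\subset\mathbb R^2$ be the segment joining $(1,0)$ and $(0,1)$, and take $D=\{0\}$, $f=g=0$ and $T=V=I$. For $A=0$, such a method queries countably many vectors of $H_2$ and must converge to some $p\in C$. If $H_2$ is not separable, choose $h\ne0$ orthogonal to all these vectors. Choose also $c\in C\setminus\{p\}$ and $a\ne0$ orthogonal to $c$. The operator $Ax=\langle a,x\rangle h$ produces the same answers, but its only solution is $c$.

### 3.3 An algorithm that does not use the adjoint

For the rest of Section 3, $A:H_1\to H_2$ is bounded. We first express $\sigma$-compactness in a form that an algorithm can use. Let $\{e_i\}_{i\ge1}$ be the standard basis of $\ell^2$.

**Lemma 3.4.** *Every $\sigma$-compact subset of $H_1$ lies in the range of a compact linear operator $Q:\ell^2\to H_1$.*

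*Proof.* Write the set as $\bigcup_{m\ge1}M_m$, with $M_m$ compact and increasing. The claim is clear if its span is finite-dimensional. Otherwise its closed span has a countable orthonormal basis $\{\varphi_i\}$. By compactness, there are integers $0=N_0<N_1<\cdots$ such that
$$\sum_{i>N_m}\langle x,\varphi_i\rangle^2\le8^{-m}\qquad(x\in M_m,\ m\ge1).$$
Put $Qe_i=2^{-m}\varphi_i$ for $N_m<i\le N_{m+1}$. This defines a compact operator. For $x\in M_{m_0}$, put $\zeta_i=2^m\langle x,\varphi_i\rangle$ on the same blocks. Each block with $m\ge m_0$ contributes at most $2^{-m}$ to $\sum\zeta_i^2$. Thus $\zeta\in\ell^2$ and $Q\zeta=x$. □

**Algorithm 3.3.** Let $Q:\ell^2\to H_1$ be compact, and put $q_i=Qe_i$. By compactness we can choose integers $m_k$ such that $Q_k\zeta=\sum_{i\le m_k}\zeta_iq_i$ satisfies $\|Q-Q_k\|\le1/(k+1)$. Run Algorithm 3.1 with $H_3=\ell^2$ and
$$d_1^k=t^k-\sum_{i\le m_k}\zeta_i^kq_i,\qquad d_2^k=\hat v^k-\sum_{i\le m_k}\zeta^k_iAq_i,$$
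$$\mathbf n^k=\Big(d_1^k,\ d_2^k,\ -\sum_{i\le m_k}\big(\langle d_1^k,q_i\rangle+\langle d_2^k,Aq_i\rangle\big)e_i\Big).$$

Iteration $k$ uses no information about $A$ other than $Aq_1,\dots,Aq_{m_k}$.

**Theorem 3.5.** *Let $A$ be bounded, assume Conditions A and B, and suppose that $S\cap\operatorname{ran}Q\ne\emptyset$. Then the sequences of Algorithm 3.3 satisfy $x^k,y^k,t^k\to p$ and $u^k,v^k\to Ap$ for some $p\in S$. In particular, for each $\sigma$-compact set $M\subset H_1$, one choice of $Q$ gives this conclusion for all such problems with $S\cap M\ne\emptyset$.*

*Proof.* Define $R,R_k:\mathbf H\to H_1\times H_2$ by
$$R(x,v,\zeta)=(x-Q\zeta,\ v-AQ\zeta),\qquad R_k(x,v,\zeta)=(x-Q_k\zeta,\ v-AQ_k\zeta).$$
Then $\|R_k-R\|\to0$ and $\mathbf n^k=R_k^*R_k\mathbf t^k$. The closed subspace $G=\ker R=\{(Q\zeta,AQ\zeta,\zeta):\zeta\in\ell^2\}$ satisfies (C1).

The point $(Q_k\zeta,AQ_k\zeta,\zeta)$ lies in $\ker R_k\subset G_k$. Hence
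$$\operatorname{dist}\big((Q\zeta,AQ\zeta,\zeta),G_k\big)\le\frac{(1+\|A\|)\|\zeta\|}{k+1},$$
which gives (C2). Finally,
$$\|R_k\mathbf t^k\|^2=\langle\mathbf n^k,\mathbf t^k-\mathbf s^k\rangle\le\|R_k\|\,\|R_k\mathbf t^k\|\,\|\mathbf t^k-\mathbf s^k\| .$$
In the situation of (C3), this shows that $R_{k_j}\mathbf t^{k_j}\to0$. Then $R\mathbf t^{k_j}\to0$, and so $R\bar{\mathbf z}=0$. The conclusions follow from Lemmas 3.2 and 3.4. □

**Remark 3.4.** Suppose that both $A$ and $A^*$ are available, as in [6]. Take $H_3=\{0\}$, $R_k(x,v)=R(x,v)=v-Ax$ and $\mathbf n^k=R^*R\mathbf t^k$. The same proof gives strong convergence whenever $S\ne\emptyset$, in arbitrary Hilbert spaces and without knowledge of $\|A\|$. So Algorithm 3.1 also covers the original setting.

### 3.4 When the adjoint can be avoided

**Definition 3.1.** A *forward method* is a deterministic procedure with full access to all data of the problem except $A$. The subgradient selection counts as part of the data. A run is a sequence of actions. Each action either queries a vector $q\in H_1$ and receives $Aq$, or outputs the next iterate. The choice of action is an arbitrary function of the known data and the preceding part of the run. The method *succeeds weakly* (*strongly*) if it outputs an infinite sequence that converges weakly (strongly) to a solution.

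No continuity or memory restriction is imposed, and any finite number of queries may precede an iterate. If an operator reproduces all the answers of a run, then that run is the run of the method on this operator.

The equation $Ax=b$ is the case $C=H_1$, $D=\{b\}$, $f=g=0$, $T=V=I$ of (1), with $w^k=0$. The next lemma moves its solution without changing earlier answers.

**Lemma 3.6.** *Let $A$ be compact and injective with $Az=b$, and let $E\subset H_1$ be a finite-dimensional subspace. Let $z'\in H_1$ and $\varphi\in E^\perp$ satisfy $\langle\varphi,z'\rangle=1$ and $\langle\varphi,z\rangle\ne0$. Put*
$$U=I+\langle\varphi,\cdot\rangle(z-z'),\qquad A'=AU.$$

(i) *The operator $A'$ is compact and injective, $A'=A$ on $E$, $A'z'=b$ and $z'\notin E$. Moreover,*
$$\|A'-A\|=\|\varphi\|\,\|b-Az'\|,\qquad\|A'z-b\|=|\langle\varphi,z\rangle|\,\|b-Az'\|. \tag{10}$$

(ii) *If $z\notin E$, then such a $\varphi$ exists for every $z'$ close enough to $z$, and it can be chosen so that $\|U-I\|\to0$ as $z'\to z$.*

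*Proof.* The operator $U$ is invertible because $1+\langle\varphi,z-z'\rangle=\langle\varphi,z\rangle\ne0$. The rest of (i) follows from the conditions on $\varphi$ and the formula $A'x=Ax+\langle\varphi,x\rangle(b-Az')$. For (ii), put $\pi=P_{E^\perp}z\ne0$ and take $\varphi=\pi/\langle\pi,z'\rangle$. □

We call the change in (ii) a *small move* from $z$ to $z'$ relative to $E$.

Let $Z\subset H_1$ be a nonempty closed set such that
$$Z\cap B(z,\eta)\ \text{ is not compact for any } z\in Z \text{ and }\eta>0. \tag{11}$$
In particular, none of these intersections lies in a finite-dimensional subspace. Fix $b\in H_2$ and a forward method for $Ax=b$. A *position* consists of a finite initial part of a run and a pair $(A,z)$ with the following properties:

- $A$ is compact and injective, $\|A\|<1$, and $A$ reproduces the answers given so far;
- $z\in Z$, $Az=b$, and $z$ is outside the span of the queries made so far.

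**Lemma 3.7.** *Suppose that the method succeeds weakly for every compact operator of norm at most $1$ that maps some point of $Z$ to $b$. Let $\eta>0$, and let $e\in H_1$ be a unit vector. Then every position with pair $(A,z)$ extends to a position with pair $(A',z')$ such that $\|A'-A\|<\eta$, $\|z'-z\|<\eta$, and some newly output iterate $x$ satisfies $|\langle x-z,e\rangle|<\eta$.*

*Proof.* Choose $\tau\in(0,\eta)$ with $\exp(\tau)-1<\min\{\eta,1-\|A\|\}$. Starting from $(A^{(0)},z^{(0)})=(A,z)$, continue the run as follows.

Let $q$ be the $n$th new query, and let $E$ be the span of all queries before it. By (11), there are points of $Z\setminus(E+\mathbb Rq)$ arbitrarily close to $z^{(n-1)}$. Make a small move relative to $E$ to such a point $z^{(n)}$, so that
$$A^{(n)}=A^{(n-1)}U_n,\qquad\|U_n-I\|\le2^{-n}\tau,\qquad\|z^{(n)}-z^{(n-1)}\|\le2^{-n}\tau .$$
Then give the answer $A^{(n)}q$.

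The finite or infinite product $U=U_1U_2\cdots$ converges in norm. It and all its partial products are within $\exp(\tau)-1<1$ of $I$. In particular, $U$ is invertible. Thus every finite part of the continued run, with its current pair, is a position satisfying the two distance bounds.

The operator $AU$ is compact and injective, has norm less than $1$, and reproduces all answers. It maps the limit $z^{(\infty)}\in Z$ of the points $z^{(n)}$ to $b$; if there are only finitely many new queries, $z^{(\infty)}$ is the last of these points. By assumption, the run contains infinitely many iterates, and they converge weakly to the unique solution $z^{(\infty)}$. Since $\|z^{(\infty)}-z\|\le\tau<\eta$, some new iterate $x$ satisfies $|\langle x-z,e\rangle|<\eta$. Stop the run there. □

**Theorem 3.8.** *Let $H_1$ be separable, let $H_2$ be infinite-dimensional, and let $M\subset H_1$ be Borel, or more generally analytic. The following are equivalent.*

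(a) *Some forward method succeeds strongly on every problem* (1) *that has bounded $A$, satisfies Conditions A and B, and has a solution in $M$.*

(b) *Some forward method succeeds weakly on every equation $Ax=b$ with $A$ compact, $\|A\|\le1$ and $b\in A(M)$.*

(c) *The set $M$ is contained in a $\sigma$-compact set.*

*Proof.* Theorem 3.5 gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate. Suppose that (b) holds and (c) fails. By Lemma 2.3, $M$ contains a closed set $Z$ homeomorphic to $\mathbb N^{\mathbb N}$. Compact subsets of $\mathbb N^{\mathbb N}$ have empty interior, so $Z$ satisfies (11). We will make the solution jump repeatedly between two separated parts of $Z$.

A *reserve* in $B(z,\eta)$ is a sequence $\{c_n\}\subset Z\cap B(z,\eta)$, together with a point $c$ and a number $\gamma$, such that
$$c_n\rightharpoonup c,\qquad\|c_n-c\|\to\gamma>0 .$$
Then $c\in B(z,\eta)$. By (11), a reserve exists for all $z\in Z$ and $\eta>0$: take a sequence with no norm convergent subsequence and pass to a suitable subsequence.

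*Start of the construction.* Choose distinct points $z_0,z_{-1}\in Z$ with $z_0\ne0$. Put $d=\|z_0-z_{-1}\|$ and $e=(z_0-z_{-1})/d$. Choose positive numbers $\eta_j$, $j\ge-1$, with
$$\sum_{j\ge-1}\eta_j<\tfrac1{10}\min\{d,1\}.$$
Take a reserve $(\{c_n\},c,\gamma)$ in $B(z_{-1},\eta_{-1})$. By the assumptions on $H_1$ and $H_2$, there is a compact injective operator $A_0:H_1\to H_2$. Scale it so that $\|A_0\|\le\frac12$ and $\|A_0(c-z_0)\|<\eta_0\gamma$, and put $b=A_0z_0$.

At the beginning of stage $j\ge0$ we have a position with pair $(A_j,z_j)$, and a reserve $(\{c_n\},c,\gamma)$ in $B(z_{j-1},2\eta_{j-1})$ such that
$$\|A_jc-b\|<\eta_j\gamma. \tag{12}$$
This holds for $j=0$ with the empty run. Stage $j$ has three parts.

*(i) Force an iterate.* Apply Lemma 3.7 with a sufficiently small tolerance. We obtain a longer position with pair $(\tilde A,\tilde z)$ and a new iterate $x^{k_j}$ such that
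$$\|\tilde A-A_j\|<\eta_j,\qquad\|\tilde z-z_j\|<\eta_j,\qquad|\langle x^{k_j}-z_j,e\rangle|<\eta_j. \tag{13}$$
Since (12) is strict, we can also ensure that $\|\tilde Ac-b\|<\eta_j\gamma$. Let $E$ be the span of all queries so far. No further query is answered during this stage.

*(ii) Prepare the return.* Take a new reserve $(\{c_n'\},c',\gamma')$ in a ball about $\tilde z$ of radius at most $\eta_j$. If the radius is small enough, the small move from $\tilde z$ to $c'$ relative to $E$ gives a compact injective operator $\hat A$ with
$$\hat Ac'=b,\qquad c'\notin E,\qquad\|\hat A-\tilde A\|<\eta_j,\qquad\|\hat Ac-b\|<\eta_j\gamma .$$

*(iii) Jump to the old reserve.* Put $F=E+\mathbb Rc'$. Since $F$ is finite-dimensional and $\hat A$ is compact,
$$\operatorname{dist}(c_n,F)^2\to\operatorname{dist}(c,F)^2+\gamma^2,\qquad\hat Ac_n\to\hat Ac .$$
For large $n$, the point $z_{j+1}:=c_n$ therefore satisfies
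$$\|b-\hat Az_{j+1}\|<\eta_j\operatorname{dist}(z_{j+1},F). \tag{14}$$
In particular, $c'$ and $z_{j+1}$ are linearly independent modulo $E$. Choose $\psi$ orthogonal to $E+\mathbb Rz_{j+1}$ with $\langle\psi,c'\rangle=1$. For $\tau>0$, put
$$\varphi=\frac{P_{F^\perp}z_{j+1}}{\operatorname{dist}(z_{j+1},F)^2}+\tau\psi .$$
Then $\varphi\in E^\perp$, $\langle\varphi,z_{j+1}\rangle=1$ and $\langle\varphi,c'\rangle=\tau$. Also $\|\varphi\|\to1/\operatorname{dist}(z_{j+1},F)$ as $\tau\downarrow0$.

Apply Lemma 3.6(i) to $\hat A$ with $z=c'$ and $z'=z_{j+1}$, and call the resulting operator $A_{j+1}$. By (10) and (14), for small $\tau$,
$$\|A_{j+1}-\hat A\|<\eta_j,\qquad\|A_{j+1}c'-b\|<\eta_{j+1}\gamma' .$$
Hence $\|A_{j+1}-A_j\|<3\eta_j$ and $\|A_{j+1}\|<\frac12+\frac3{10}<1$. So the current run and the pair $(A_{j+1},z_{j+1})$ form a position. The new reserve lies in $B(z_j,2\eta_j)$ and satisfies (12) for $j+1$. This completes the stage.

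*The limiting problem.* The operators $A_j$ converge in norm to a compact operator $A$ with $\|A\|\le1$, and $A$ reproduces every answer given. Since $\|z_{j+1}-z_{j-1}\|\le2\eta_{j-1}$, the points $z_{2m}$ converge to some $z\in Z\subset M$, and $Az=b$. By (b), the iterates of the constructed run converge weakly.

On the other hand, $\|z_{2m}-z_0\|+\|z_{2m+1}-z_{-1}\|<d/5$ for every $m$. By (13),
$$\langle x^{k_{2m}}-x^{k_{2m+1}},e\rangle\ge d-\frac d5-\eta_{2m}-\eta_{2m+1}>\frac d2 .$$
This contradicts weak convergence. □

**Corollary 3.9.** *Let $H_1$ be separable and $H_2$ infinite-dimensional, and fix the feasible set $C$. Consider all solvable problems* (1) *on $C$ that have bounded $A$ and satisfy Conditions A and B. Some forward method succeeds on all of them if and only if every bounded subset of $C$ is relatively compact. This holds for both weak and strong success. In particular, there is no such method for $C=H_1$ when $\dim H_1=\infty$.*

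*Proof.* If the bounded subsets of $C$ are relatively compact, then $C$ is $\sigma$-compact and Theorem 3.5 applies.

Conversely, apply a weakly successful method to the problems $x\in C$, $Ax=b$. This gives (b) with $M=C$. By Theorem 3.8, the closed set $C$ is $\sigma$-compact. By Baire's theorem, $C\cap B(x,\eta)$ is compact for some $x\in C$ and $\eta>0$. Since $C$ is convex, each bounded subset of $C$ is mapped into this compact set by a homothety with center $x$. □

## 4 Application

Let $\psi:H_1\to\mathbb R$ be convex and Lipschitz on bounded sets, and let $\phi:D\to\mathbb R$ be convex and lower semicontinuous. Put $f(x,y)=\psi(y)-\psi(x)$ and $g(u,v)=\phi(v)-\phi(u)$, and select $w^k\in\partial\psi(x^k)$. Conditions A and B then hold, and (1) becomes the split optimization problem
$$x^*\in\operatorname{dom}A\cap\operatorname{Fix}T\cap\operatorname*{argmin}_C\psi,\qquad Ax^*\in\operatorname{Fix}V\cap\operatorname*{argmin}_D\phi .$$
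The algorithms of [6] cannot be applied directly in either of the following cases.

**Example 4.1 (a constraint on the derivative).** Let $H_1=H_2=L^2(0,1)$, and let $Ax=x'$ with domain $H^1(0,1)$. Take $D=\{u:|u|\le1\text{ a.e.}\}$, $\phi=0$ and $V=I$. The problem asks for an element of $S_1$ with Lipschitz constant at most $1$.

Here $A$ is closed and unbounded, and $A^*h=-h'$ on $H_0^1(0,1)$. The functions $h_i(s)=\sin((i+1)\pi s)$ form an orthogonal basis of $H^1_0(0,1)$, so they are a test family. In Algorithm 3.2, $u^k$ is the truncation of $v^k$ to $[-1,1]$, and
$$\mathbf n^k=(\omega\cos\omega s,\ \sin\omega s),\qquad\omega=(i(k)+1)\pi .$$
If the problem is solvable, Theorem 3.3 gives $x^k\to p$ and $u^k\to p'$ in $L^2$ for a solution $p$. No iterate is ever differentiated.

**Example 4.2 (an operator with no available adjoint).** Let $H_1=L^2(0,1)$, and let $A$ be a bounded operator that can only be evaluated. Suppose that some solution has bounded variation.

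Let $\{\varphi_i\}_{i\ge1}$ be the cosine basis, and take $q_i=i^{-1/3}\varphi_i$ and $m_k=(k+1)^3$. The cosine coefficients of a function of bounded variation are $O(1/i)$, so every such function belongs to $\operatorname{ran}Q$. By Theorem 3.5, Algorithm 3.3 converges strongly to a solution. No bound on $\|A\|$ or on the variation is needed.

## 5 Conclusion

Under Conditions A and B, the operators $A$ and $A^*$ play unequal roles in a solvable problem (1). When $H_2$ is separable, the values of $A^*$ on a test family suffice for strong convergence, even if $A$ is only closed and densely defined. For bounded $A$, values of $A$ suffice when a solution is known to lie in a given $\sigma$-compact set. For separable $H_1$ and infinite-dimensional $H_2$, no Borel set outside the subsets of $\sigma$-compact sets gives a deterministic method even a guarantee of weak convergence. We have not addressed convergence rates, and the necessity result does not cover randomized methods.

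## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Censor, Y, Segal, A: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587-600 (2009)
3. Kazmi, KR, Rizvi, SH: Iterative approximation of a common solution of a split equilibrium problem, a variational inequality problem and a fixed point problem. J. Egypt. Math. Soc. **21**, 44-51 (2013)
4. Dinh, BV, Son, DX, Anh, TV: Extragradient algorithms for split equilibrium problem and nonexpansive mapping. arXiv:1508.04914 (2015)
5. Dinh, BV, Son, DX, Jiao, L, Kim, DS: Linesearch algorithms for split equilibrium problems and nonexpansive mappings. Fixed Point Theory Appl. **2016**, 27 (2016)
6. Gebrie, AG, Wangkeeree, R: Hybrid projected subgradient-proximal algorithms for solving split equilibrium problems and split common fixed point problems of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2018**, 5 (2018)
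7. Santos, P, Scheimberg, S: An inexact subgradient algorithm for equilibrium problems. Comput. Appl. Math. **30**, 91-107 (2011)
8. Suleiman, YI, Kumam, P, ur Rehman, H, Kumam, W: A new extragradient algorithm with adaptive step-size for solving split equilibrium problems. J. Inequal. Appl. **2021**, 136 (2021)
9. Alansari, M: An iterative scheme for split equality equilibrium problems and split equality hierarchical fixed point problem. Adv. Differ. Equ. (2021). doi:10.1186/s13662-021-03384-y
10. Ezeora, JN, Enyi, CD, Nwawuru, F, Ogbonna, RC: An algorithm for split equilibrium and fixed-point problems using inertial extragradient techniques. Comput. Appl. Math. **42**, 103 (2023)
11. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
12. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
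13. McCormick, SF: The methods of Kaczmarz and row orthogonalization for solving linear equations and least squares problems in Hilbert space. Indiana Univ. Math. J. **26**, 1137-1150 (1977)
14. Combettes, PL: Strong convergence of block-iterative outer approximation methods for convex optimization. SIAM J. Control Optim. **38**, 538-565 (2000)
15. Alotaibi, A, Combettes, PL, Shahzad, N: Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn-Tucker set. SIAM J. Optim. **24**, 2076-2095 (2014)
16. Engl, HW, Hanke, M, Neubauer, A: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
17. Seidman, TI: Nonconvergence results for the application of least-squares estimation to ill-posed problems. J. Optim. Theory Appl. **30**, 535-547 (1980)
18. Lorenz, DA, Schneppe, F, Tondji, L: Linearly convergent adjoint free solution of least squares problems by random descent. Inverse Probl. **39** (2023)
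19. Boullé, N, Halikias, D, Otto, SE, Townsend, A: Operator learning without the adjoint. J. Mach. Learn. Res. **25** (2024)
20. Ben-Artzi, J, Colbrook, MJ, Hansen, AC, Nevanlinna, O, Seidel, M: Computing spectra – on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280
21. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
22. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
23. Kechris, AS: Classical Descriptive Set Theory. Springer, New York (1995)
24. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
25. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
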